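# MULTI-CRITERIA RANDOM SEARCH WITH FEW OBSERVATIONS PER POINT: A CLASSIFICATION OF ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-criteria random search estimates a vector objective at random points and returns those whose estimates are nondominated. Its convergence theory asks for uniformly accurate estimates. The article determines what the method finds without them, for instance when every point is observed once with an additive error. For independent, identically distributed error components with a continuous nondecreasing hazard rate, all error laws under which the method converges on every problem are identified. The limit is either the whole feasible set or the set of decisions not dominated by any lottery over decisions. Lotteries are valued by exponential utility, with a risk aversion fixed by the tail of the error. Dominated points vanish on all problems exactly when the tail is lighter than a Poisson tail. The Pareto set is recovered on all problems exactly when the tail is lighter than a doubly exponential one. On convex problems, one observation per point suffices for every log-concave error lighter than Poisson, however its components are correlated.

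## 1. Introduction

A simulation model turns a decision $x$ into a noisy observation of a vector of indicators $F(x)=(f_1(x),\dots,f_m(x))$. The multi-criteria random search (MRS) algorithm studied by Norkin [1] takes $N_i$ random decisions at iteration $i$ and averages $M_i$ observations at each. It returns the decisions that are nondominated within a vector tolerance. The method needs neither convexity nor a utility function.

In [1] the output is shown to converge to the weakly Pareto-optimal set, up to an arbitrarily small change of tolerance, provided that the largest estimation error tends to zero. For bounded observations this is secured by the rule $M_i\ge\alpha N_i$.

We ask what the output converges to if the budget is spent on new points instead, so that $M_i=1$ or $M_i=o(\log N_i)$. The answer is that the error chooses a class of utility functions. Suppose that $M_i=1$ and that the error components are independent with a common nondecreasing hazard rate $h$. Theorems 2 and 3 give the following limits with probability one, again up to an arbitrarily small change of tolerance.

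| Hazard rate as $t\to\infty$ | Typical tail | Limit of the output |
|---|---|---|
| $h(t)=o(\log t)$ | $e^{-t}$ | the whole feasible set |
| $h(t)\sim\beta\log t$ | $e^{-\beta t\log t}$ | explicit lower and upper limits, in general different |
| $h(t)/\log t\to\infty$ and $h(t+u)/h(t)\to1$ | $e^{-t^2}$ | maximizers of the sums $\sum_j w_jf_j$ |
| $h(t+u)/h(t)\to e^{au}$, $0<a<\infty$ | $\exp(-e^{at})$ | maximizers of the sums $-\sum_j w_je^{-af_j}$ |
| $h(t+u)/h(t)\to\infty$ | $\exp(-e^{t^2})$ | the weakly Pareto-optimal set |

Here $u>0$ is arbitrary and $w$ runs over nonzero nonnegative weights. As the tail gets lighter, the limit first shrinks past the Pareto set and then grows back to it. Theorem 4 shows that the list is complete: outside rows 1, 3, 4 and 5, the method fails to converge on some problem. Correlated errors are treated in Theorem 1.

## 2. Literature review

Single-criterion search with one observation per point was studied by Rubinstein and Weissman [2] and by Devroye and Krzyżak [3]. There, consistency in probability is governed by Gnedenko's stability of the largest error, which for a nondecreasing hazard rate means $h\to\infty$. Chia and Glynn [4] analyse the division of a budget between points and observations. Gui et al. [5] describe the quality of a candidate with an extreme scalar score through the limiting hazard slope of the error. With several criteria the condition $h\to\infty$ does not determine the limit, since it is compatible with every row of the table.

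The multiobjective results in [1] and in Fliege and Xu [6] concern estimates that become accurate. Runtime analyses such as [7] allow persistent noise on particular discrete benchmarks. We know of no earlier classification of the limits of the output for general objectives.

The closest probabilistic results concern a sample of errors alone. Goodman [8] approximated a normal sample by an ellipsoid, and Fresen [9] approximated the convex hull of a log-concave sample by a deterministic body. Lemma 4 adapts this idea to dominance and to sample averages. Fill and Naiman [10] studied the record frontier of $N$ vectors with independent exponential coordinates. They showed that its width, divided by $\log\log N$, has lower limit $m-1$ and upper limit $m$. These constants reappear in Theorem 3. As in [10], we use exponential coordinates and replace all orthants by a finite family.

Exponential scalarization is a known device [11], and the certainty equivalent below is the counterpart, for gains, of the exponential premium principle of insurance [12]. Doubly exponential tails are also critical in the parabolic Anderson model [13]. The proofs below use only textbook facts.

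## 3. Random search and efficiency against lotteries

Let $m\ge2$. A *problem* consists of a compact set $X\subset\mathbb R^n$, a continuous function $F:X\to\mathbb R^m$ to be maximized, and a probability measure $\mu$ with support $X$.

Vector inequalities are component-wise, $\mathbf e_j$ are the unit vectors, and $\mathbf 1=(1,\dots,1)$. For a vector $v\ge0$ we write $|v|=\sum_jv_j$ and $|v|_\infty=\max_jv_j$. The letters $c,C$ denote positive constants that may change. For $\epsilon\in\mathbb R^m$ put
$$X^*(\epsilon)=\{x\in X:\ \text{no } x'\in X \text{ has } F(x')>F(x)+\epsilon\}.$$

The $r$-th observation at the search point $x_k$ is $F(x_k)+\xi_{k,r}$, where the $\xi_{k,r}$ are independent copies of a vector $\xi$. Let $\bar\xi_k(M)$ be the average of the first $M$ errors at $x_k$. Iteration $i$ uses the estimates
$$Y_k=F(x_k)+\bar\xi_k(M_i),\qquad k\le N_i.$$
An index $k'\ne k$ *$\epsilon$-dominates* $k$ if $Y_{k'}>Y_k+\epsilon$. The output $X_i^*(\epsilon_i)$ consists of the points $x_k$, $k\le N_i$, whose indices are not $\epsilon_i$-dominated by any $k'\le N_i$. The sequences $N_i,M_i,\epsilon_i$ are deterministic, and throughout
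$$\ell_i:=\frac{\log N_i}{M_i}\to\infty .$$

For $k$ in a deterministic set of positive lower density, the points $x_k$ are drawn from $\mu$ independently of each other and of the errors. The remaining points are arbitrary. For example, a decision maker may place them near the current output. By *pure search* we mean the case in which all points are drawn from $\mu$, $N_i=i$ and $M_i=1$.

**Definition 1** (Limit family). Deterministic sets $S(\epsilon)\subseteq X$ form a *limit family* of the search if, whenever $\epsilon_i\to\epsilon$ and $\epsilon'<\epsilon$, with probability one
$$S(\epsilon')\subseteq\liminf_iX_i^*(\epsilon_i)\subseteq\limsup_iX_i^*(\epsilon_i)\subseteq S(\epsilon).$$

Here a point lies in the lower (upper) limit if each of its neighbourhoods meets all but finitely many (infinitely many) of the sets. The conclusion of [1, Theorem 2] is that $X^*$ is a limit family. If any limit family exists, then for constant tolerances, with probability one,
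$$\limsup_iX_i^*(\epsilon')\subseteq\liminf_iX_i^*(\epsilon),\qquad \epsilon'<\epsilon. \tag{1}$$

**Definition 2** (Efficiency against lotteries). A *lottery* is a probability measure $\pi$ on $X$ with finite support. Its certainty equivalent for a criterion $f$ and a risk aversion $a\in(0,\infty)$ is
$$\mathrm{CE}_a(\pi,f)=-a^{-1}\log \mathrm E_\pi e^{-af}.$$
Also $\mathrm{CE}_0(\pi,f)=\mathrm E_\pi f$ and $\mathrm{CE}_\infty(\pi,f)=\min_{\operatorname{supp}\pi}f$. For $a\in[0,\infty]^m$, let $S_a(\epsilon)$ be the set of $x\in X$ for which no lottery satisfies
$$\mathrm{CE}_{a_j}(\pi,f_j)>f_j(x)+\epsilon_j,\qquad j=1,\dots,m. \tag{2}$$

Always $S_a(\epsilon)\subseteq X^*(\epsilon)$, with equality if all $a_j=\infty$. Put $\varphi_a(v)=(e^{av}-1)/a$ and $\varphi_0(v)=v$.

**Lemma 1** (Scalarization). *Let all $a_j$ be finite. Then $x\in S_a(\epsilon)$ if and only if some $w\ge0$ with $|w|=1$ satisfies*
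$$\sum_jw_j\,\varphi_{a_j}\big(f_j(x)+\epsilon_j-f_j(x')\big)\ge0\qquad\text{for all }x'\in X.$$

*Proof.* The $j$-th inequality in (2) is equivalent to $\mathrm E_\pi\varphi_{a_j}(f_j(x)+\epsilon_j-f_j)<0$. The vectors of these expectations form a convex set. It misses the open negative orthant if and only if a hyperplane through the origin with a nonnegative normal separates the two. ∎

Thus $S_0(0)$ consists of the maximizers of weighted sums. If all $a_j\in(0,\infty)$, then $S_a(0)$ consists of the maximizers of the sums $-\sum_jw_je^{-a_jf_j}$.

**Definition 3** (Classes of errors).

* *Class H.* The components of $\xi$ are independent, and the $j$-th exceeds $t$ with probability $e^{-\Lambda_j(t)}$. The function $\Lambda_j:\mathbb R\to[0,\infty)$ has a continuous nondecreasing derivative $h_j$, the hazard rate. We put $\psi(y)=\sum_j\Lambda_j(y_j)$. The error is *light* if $h_j(t)/\log t\to\infty$ for all $j$. It has *index* $a\in[0,\infty]^m$ if $h_j(t+u)/h_j(t)\to e^{a_ju}$ as $t\to\infty$, for all $j$ and $u>0$.
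* *Class C.* The vector $\xi$ has a density proportional to $e^{-\psi}$, where $\psi:\mathbb R^m\to\mathbb R$ is convex. A common shift of the errors does not change the output, so we assume $\min\psi=\psi(0)=0$. The error is *light* if $\psi(y)/(\|y\|\log\|y\|)\to\infty$ as $\|y\|\to\infty$.

**Examples.**

**E1.** Independent Laplace or logistic components give errors of class H that are not light. Independent normal components give a light error of index $0$. The choice $\Lambda_j(t)=e^{a_jt}$ gives a light error of index $a$.

**E2.** Every nondegenerate normal vector is a light error of class C.

**E3.** In a *step problem*, $X$ is a finite union of disjoint segments, $\mu$ is uniform, and $F$ is constant on each segment. Take the values $\mathbf e_1,\dots,\mathbf e_m$ and $b\mathbf 1$, with $b>0$. The last segment is Pareto-optimal. However, for finite $a_j$ the uniform lottery over the first $m$ values has positive certainty equivalents. So the last segment lies outside $S_a(\epsilon)$ if $b$ and $\epsilon>0$ are small.

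## 4. Approximation of the cloud of errors

In this section the error belongs to class H or C. Put $K(\ell)=\{\psi\le\ell\}-\mathbb R^m_+$. This set is bounded above and contains, with each point, all smaller points. In class H it equals $\{\psi\le\ell\}$.

**Lemma 2** (The largest error). *Let $C_0=2m+7$. With probability one, for all large $i$,*
$$\max_{k\le N_i}\psi(\bar\xi_k(M_i))\le\ell_i+C_0\log\ell_i .$$

*Proof.* For $0<\theta<1$ we have $\mathrm Ee^{\theta\psi(\xi)}\le(1-\theta)^{-m}$. In class H this holds because $\psi(\xi)$ is a sum of $m$ independent standard exponential variables. In class C it follows by integrating $e^{-(1-\theta)\psi(y)}\le e^{-\psi((1-\theta)y)}$.

By convexity, $M\psi(\bar\xi_k(M))\le\sum_{r\le M}\psi(\xi_{k,r})$. Put $\rho=e+(\log k)/M$ and $\theta=1-1/\rho$. Markov's inequality gives
$$\mathrm P\{\psi(\bar\xi_k(M))>\rho+(2m+6)\log\rho\}\le k^{-1}\rho^{-3M}\le k^{-1}(1+\log k)^{-2}e^{-M}.$$
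This is summable over $(k,M)$, so only finitely many pairs are exceptional. They do not matter, since $\ell_i\to\infty$. ∎

**Lemma 3** (Level sets of a light error). *Let the error be light and let $C,\delta>0$. For all large $\ell$:*

*(a) $K(\ell+C\log\ell)\subseteq K(\ell-C\log\ell)+\delta\mathbf 1$;*

*(b) $\mathrm P\{\xi>y-\delta\mathbf 1\}\ge\ell^2e^{-\ell}$ for every $y\in K(\ell)$.*

*Proof.* In class H, the bound
$$\Lambda_j(t)\le\Lambda_j(0)+th_j(t),\qquad t\ge0, \tag{3}$$
and lightness give $h_j(t)/\log\Lambda_j(t)\to\infty$. Suppose $z=y-\delta\mathbf 1$ has $\psi(z)>\ell-C\log\ell$. Then $\Lambda_j(z_j)\ge\ell/(2m)$ for some $j$, so $\psi(y)-\psi(z)\ge\delta h_j(z_j)>2C\log\ell$. This proves (a). Part (b) follows from (a) with $C=2$, because $\mathrm P\{\xi>z\}=e^{-\psi(z)}$.

In class C, the set $\{\psi\le2\ell\}$ has radius $o(\ell/\log\ell)$. If $\psi(y)\le\ell+C\log\ell$, the point $z=(1-2C\ell^{-1}\log\ell)y$ satisfies $\psi(z)\le\ell-C\log\ell$ and $\|z-y\|=o(1)$. This proves (a).

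For (b) we may assume $\psi(y)\le\ell$. Put $\tau=(m+3)\ell^{-1}\log\ell$. The set $(1-\tau)y+\tau\{\psi\le1\}$ lies within $o(1)$ of $y$ and has volume at least $c\ell^{-m}$. On it $\psi\le\ell-(m+3)\log\ell+1$. Its probability is therefore at least $c\ell^3e^{-\ell}$. ∎

**Lemma 4** (Shape of the cloud). *Let the error be light. With probability one, for every $\delta>0$ and every nonempty relatively open $V\subseteq X$, the following hold for all large $i$ and all $\ell$ with $|\ell-\ell_i|\le1$:*

*(a) $\bar\xi_k(M_i)-\delta\mathbf 1\in K(\ell)$ for every $k\le N_i$;*

*(b) for every $y\in K(\ell)$, at least two indices $k\le N_i$ satisfy $x_k\in V$ and $\bar\xi_k(M_i)>y-\delta\mathbf 1$.*

*Proof.* By Lemma 3(a) it suffices to take $\ell=\ell_i$. It also suffices to treat countably many $\delta$ and $V$. Part (a) follows from Lemmas 2 and 3(a).

For (b), write $N=N_i$ and $M=M_i$. An average lies in an orthant if all its terms do. Also $\ell^M\ge M\ell=\log N$ for $\ell\ge2$. So Lemma 3(b) gives
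$$\mathrm P\{\bar\xi_k(M)>y-\delta\mathbf 1\}\ge\ell^{2M}e^{-M\ell}\ge(\log N)^2/N .$$

The components of $\bar\xi_k(M)$ have continuous laws. Round each coordinate of $y-\delta\mathbf 1$ up to the next of the corresponding quantiles of orders $1/N,\dots,(N-1)/N$, or to $+\infty$. This gives a smaller orthant of probability at least $((\log N)^2-m)/N$. It belongs to a family of $N^m$ orthants that depends only on $(N,M)$.

Split the indices sampled from $\mu$ into two sets of positive lower density. For large $N$, the probability that one of the two supplies no $k\le N$ with $x_k\in V$ and error in a given such orthant is at most $2e^{-c(\log N)^2}$. After multiplication by $N^m$, this is summable over all pairs with $M\le\log N$. The Borel–Cantelli lemma gives (b). ∎

**Definition 4** (Visibility). A point $x\in X$ is *$(\ell,\epsilon)$-visible* if some $y\in K(\ell)$ satisfies
$$y+F(x)+\epsilon-F(x')\notin K(\ell)\qquad\text{for all }x'\in X. \tag{4}$$

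In words, some attainable error lifts $x$ out of reach of all its competitors.

**Lemma 5** (Reduction to visibility). *Let the error be light and $\epsilon_i\to\epsilon$. With probability one the following holds for all $\epsilon^-<\epsilon<\epsilon^+$, all $x\in X$ and all sufficiently small neighbourhoods $V$ of $x$. For large $i$ and $|\ell-\ell_i|\le1$,*
$$x\text{ is }(\ell,\epsilon^-)\text{-visible}\ \Longrightarrow\ X_i^*(\epsilon_i)\cap V\ne\emptyset\ \Longrightarrow\ x\text{ is }(\ell,\epsilon^+)\text{-visible}.$$

*Proof.* Choose $\delta>0$ with $\epsilon^-+5\delta\mathbf 1\le\epsilon\le\epsilon^+-5\delta\mathbf 1$. Let each $f_j$ vary by less than $\delta$ on $V$, and cover $X$ by finitely many open sets with the same property. Take $i$ so large that Lemma 4 applies to all these sets and $\|\epsilon_i-\epsilon\|_\infty\le\delta$.

Let $y$ satisfy (4) with $\epsilon^-$. Lemma 4(b) gives $k$ with $x_k\in V$ and $Y_k+\epsilon_i>y+F(x)+\epsilon^-+\delta\mathbf 1$. If $k'$ dominated $k$, we would have
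$$y+F(x)+\epsilon^--F(x_{k'})<\bar\xi_{k'}(M_i)-\delta\mathbf 1\in K(\ell),$$
contrary to (4). So $x_k$ is in the output.

Conversely, let $k$ be undominated with $x_k\in V$, and put $y=\bar\xi_k(M_i)-\delta\mathbf 1\in K(\ell)$. Suppose $y+F(x)+\epsilon^+-F(x')\in K(\ell)$ for some $x'$. Apply Lemma 4(b) to this point and to a member of the cover containing $x'$. It gives $k'\ne k$ with
$$Y_{k'}>y+F(x)+\epsilon^+-2\delta\mathbf 1\ge Y_k+\epsilon_i,$$
a contradiction. ∎

## 5. Convergence of the MRS algorithm under light errors

**Theorem 1** (Convex problems and correlated errors). *Let the error be light, of class H or C. If $\epsilon_i\to\epsilon$ and $\epsilon'<\epsilon$, then with probability one*
$$S_0(\epsilon')\subseteq\liminf_iX_i^*(\epsilon_i)\subseteq\limsup_iX_i^*(\epsilon_i)\subseteq X^*(\epsilon).$$
*In particular, $X^*$ is a limit family whenever $F(X)-\mathbb R^m_+$ is convex. For a normal error with any nondegenerate covariance, $S_0$ is a limit family on every problem.*

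*Proof.* Let $x\in S_0(\epsilon')$, take $w$ from Lemma 1, and choose $\delta>0$ with $\epsilon'+\delta\mathbf 1<\epsilon$. Any $y\in K(\ell)$ with $\langle w,y\rangle>\sup_{z\in K(\ell)}\langle w,z\rangle-\delta$ shows that $x$ is $(\ell,\epsilon'+\delta\mathbf 1)$-visible.

If $x\notin X^*(\epsilon)$, then $F(x)+\epsilon^+-F(x')\le0$ for some $x'$ and some $\epsilon^+>\epsilon$. Hence $x$ is never $(\ell,\epsilon^+)$-visible. Lemma 5 now gives the inclusions.

If $F(X)-\mathbb R^m_+$ is convex, the mean of every lottery is at most some $F(x')$. Hence $S_0=X^*$.

Finally let $\psi$ be a quadratic form and $x\notin S_0(\epsilon)$. Some lottery has mean $\bar F\ge F(x)+\epsilon+2\delta\mathbf 1$ with $\delta>0$. Then $\mathrm E_\pi\psi(z+\bar F-F)\le\psi(z)+C$ for all $z$, because the linear term has mean zero. Given $y\in K(\ell)$, take $z\ge y$ with $\psi(z)\le\ell$. For large $\ell$, some atom $x'$ satisfies
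$$z+\bar F-F(x')\in K(\ell+C)\subseteq K(\ell)+\delta\mathbf 1 .$$
So $x$ is not $(\ell,\epsilon+\delta\mathbf 1)$-visible, and Lemma 5 excludes it from the upper limit. ∎

**Theorem 2** (The utility chosen by the error). *Let the error be of class H, light, and of index $a\in[0,\infty]^m$. Then $S_a$ is a limit family on every problem.*

*Proof.* Let $I=\{j:a_j<\infty\}$ and $J=\{j:a_j=\infty\}$. For $j\in I$, monotonicity makes the convergence $h_j(t+u)/h_j(t)\to e^{a_ju}$ locally uniform in $u\in\mathbb R$. Integration gives
$$\frac{\Lambda_j(t+v)-\Lambda_j(t)}{h_j(t)}\to\varphi_{a_j}(v)\quad\text{locally uniformly in }v. \tag{5}$$

*Upper inclusion.* Let $x\notin S_a(\epsilon)$. Some lottery satisfies (2) with $\epsilon+2\delta\mathbf 1$ in place of $\epsilon$, where $\delta>0$. Put $v(x')=F(x)+\epsilon+2\delta\mathbf 1-F(x')$.

For $j\in J$ we have $v_j<0$ at every atom. For $j\in I$ we have $\mathrm E_\pi\varphi_{a_j}(v_j)<0$. In both cases $\mathrm E_\pi\Lambda_j(t+v_j)\le\Lambda_j(t)$ for large $t$, by monotonicity or by (5). For the remaining $t$ the left side is bounded. Therefore
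$$\mathrm E_\pi\psi(y+v)\le\psi(y)+C\qquad\text{for all }y.$$
For large $\ell$ and any $y\in K(\ell)$, some atom thus has $y+v(x')\in K(\ell+C)\subseteq K(\ell)+\delta\mathbf 1$. So $x$ is not $(\ell,\epsilon+\delta\mathbf 1)$-visible, and Lemma 5 applies.

*Lower inclusion.* Let $x\in S_a(\epsilon')$ and choose $\delta>0$ with $\epsilon'+3\delta\mathbf 1<\epsilon$. Now put
$$v(x')=F(x)+\epsilon'-F(x'),\qquad X'=\{x'\in X:\ v_j(x')<0\text{ for all }j\in J\}.$$
Lotteries on $X'$ satisfy (2) for $j\in J$, so none of them satisfies it for all $j\in I$. If $X'\ne\emptyset$, then $I\neq\emptyset$, and the separation in Lemma 1 gives nonnegative weights, not all zero, with $\sum_{j\in I}w_j\varphi_{a_j}(v_j)\ge0$ on $X'$.

Since $v$ is bounded and $\varphi_{a_j}'>0$, a small change of the weights makes them all positive and gives
$$\sum_{j\in I}w_j\varphi_{a_j}(v_j(x')+3\delta)\ge c>0,\qquad x'\in X'. \tag{6}$$
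If $X'=\emptyset$, take $w_j=1$.

For large $\ell$ choose $y$ and $\tau$ such that
$$\psi(y)=\ell,\qquad h_j(y_j)=\tau w_j\ \ (j\in I),\qquad h_j(y_j+\delta)=\tau\ \ (j\in J).$$
This is possible. For each large $\tau$ the last two conditions define a nonempty compact box. Its extreme corners are the left and right limits of a nondecreasing vector function of $\tau$, so the values of $\psi$ on these boxes fill a half-line. As $\ell\to\infty$, both $\tau$ and all $y_j$ tend to infinity.

Consider $D_j=[\Lambda_j(y_j+v_j(x')+3\delta)-\Lambda_j(y_j)]/\tau$. Uniformly in $x'$:

* for $j\in I$, (5) gives $D_j=w_j\varphi_{a_j}(v_j(x')+3\delta)+o(1)$;
* for $j\in J$, convexity gives $D_j\ge-Ch_j(y_j)/\tau=-o(1)$;
* for $j\in J$ with $v_j(x')\ge0$, we have $D_j\ge\delta h_j(y_j+2\delta)/\tau\to\infty$.

Hence $\sum_jD_j>0$ for large $\ell$, on $X'$ by (6) and off $X'$ by the last estimate. This says that $x$ is $(\ell,\epsilon'+3\delta\mathbf 1)$-visible. Lemma 5 places $x$ in the lower limit. ∎

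The theorem holds however the points not drawn from $\mu$ are placed. Steering them towards the compromise in Example E3 cannot keep it in the output.

Independence of the components matters. For the class C error with $\psi(y)=\|y\|_\infty^2$, the set $K(\ell)$ is an orthant. Taking its vertex as $y$ in (4) shows that $X^*$ is then a limit family on every problem.

## 6. Errors of Poisson type and heavier errors

For $\alpha\ge0$ put $\sigma(\alpha,x,\epsilon)=\max_{x'\in X}\langle\alpha,F(x')-F(x)-\epsilon\rangle$. Given $\beta\ge0$, define
$$T(\epsilon)=\{x:\ \beta\sigma(\alpha,x,\epsilon)\le|\alpha|-|\alpha|_\infty\text{ for some }\alpha\ge0,\ \alpha\ne0\},$$
$$U(\epsilon)=\{x:\ \beta\sigma(\alpha,x,\epsilon)\le|\alpha|\text{ for some }\alpha\ge0,\ \alpha\ne0\}.$$
For $\beta=0$ both sets equal $X$. For $\beta>0$, Lemma 1 gives $U(\epsilon)=S_0(\epsilon+\beta^{-1}\mathbf 1)$.

**Theorem 3** (Lower and upper limits). *Consider pure search with an error of class H such that $h_j(t)/\log t\to\beta\in[0,\infty)$ for all $j$. If $\epsilon_i\to\epsilon$ and $\epsilon'<\epsilon$, then with probability one*
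$$T(\epsilon')\subseteq\liminf_iX_i^*(\epsilon_i)\subseteq T(\epsilon),\qquad U(\epsilon')\subseteq\limsup_iX_i^*(\epsilon_i)\subseteq U(\epsilon).$$
*In particular, for $\beta=0$ the output converges to $X$.*

*Proof.* Describe an error $y$ by $s=(\Lambda_j(y_j))_j$. Each $\Lambda_j$ is strictly increasing where it is positive, so $s$ almost surely determines $y$. The vectors $s_k$ of the search points have density $e^{-|s|}$ on $\mathbb R^m_+$. Put $\lambda(s)=(\log(1+s_j))_j$.

A new point $\gamma$-dominates a point with data $(x,s)$ with probability
$$q_\gamma(x,s)=\int_Xe^{-\psi(y+F(x)+\gamma-F(x'))}\,\mu(dx').$$
For large $t$ we have $ct\le\Lambda_j(t)\le Ct\log t$, so $\log\Lambda_j(t)\sim\log t$. Hence, uniformly for bounded $v$,
$$\Lambda_j(t+v)-\Lambda_j(t)=(\beta v+o(1))\log(1+\Lambda_j(t)),\qquad t\to\infty. \tag{7}$$
For $t$ bounded above, the left side is bounded. Balls of any fixed radius centred in $X$ have $\mu$-measure bounded away from zero. It follows that, uniformly in $x$,
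$$\log q_\gamma(x,s)=-|s|+\beta\sigma(\lambda(s),x,\gamma)+o(|\lambda(s)|),\qquad|s|\to\infty, \tag{8}$$
while $q_\gamma$ is bounded away from zero for bounded $s$.

Since $X$ has a countable base, we may treat one neighbourhood at a time.

*Step 1: the upper limit lies in $U(\epsilon)$.* Let $x\notin U(\epsilon)$. By compactness of $\{\alpha\ge0:|\alpha|=1\}$ and (8), there are $\gamma>\epsilon$, $\eta>0$ and a neighbourhood $V$ of $x$ on which
$$q_\gamma\ge ce^{-|s|}\prod_j(1+s_j)^{1+\eta}.$$
The expected number of search points in $V$ that are not $\gamma$-dominated by an earlier point is
$$\int_V\int e^{-|s|}\sum_{k\ge1}(1-q_\gamma)^{k-1}\,ds\,d\mu\le C\int\prod_j(1+s_j)^{-1-\eta}\,ds<\infty .$$
Each of these finitely many points is $\gamma$-dominated later, because $q_\gamma>0$. So the output eventually misses $V$.

*Step 2: the lower limit lies in $T(\epsilon)$.* For $x\notin T(\epsilon)$ we obtain in the same way $\gamma>\epsilon$, $\eta>0$ and $V$ with
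$$q_\gamma\ge c\exp\big(-|s|+(1+\eta)|\lambda(s)|-|\lambda(s)|_\infty\big)\quad\text{on }V. \tag{9}$$
Put $L=\log N$. The expected number of $\gamma$-undominated points in $V$ at iteration $N$ is
$$\int_V\int Ne^{-|s|}(1-q_\gamma)^{N-1}\,ds\,d\mu .$$
The region $|s|<L/2$ contributes at most $Ne^{-c\sqrt N}$.

Split the remaining region according to the largest coordinate, say $s_1$. There $q_\gamma\ge Qe^{-|s|}$, where $Q=cL^\eta\prod_{j\ge2}(1+s_j)^{1+\eta}$. Moreover,
$$\int_0^\infty Ne^{-|s|}\exp\big(-(N-1)Qe^{-|s|}\big)\,ds_1\le 2/Q .$$
Integration over the other coordinates gives $O(L^{-\eta})$. So the probability that the output meets $V$ tends to zero. With probability one it therefore misses $V$ infinitely often.

*Step 3: preparation for the inner inclusions.* Let $x\in U(\epsilon')$ and $\kappa=0$, or let $x\in T(\epsilon')$ and $\kappa=1$. Fix $\epsilon'<\gamma<\epsilon$. Some $\alpha$ with $|\alpha|_\infty=1$ satisfies $\beta\sigma(\alpha,x,\gamma)<|\alpha|-\kappa$. For $\beta=0$ take $\alpha=\mathbf 1$ and use $m\ge2$.

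After relabelling and a small perturbation, $\alpha_1=1$ and $0<\alpha_j<1$ for $j\ge2$. Choose $\eta>0$ and an arbitrarily small neighbourhood $V$ of $x$ on which $\beta\sigma(\alpha,\cdot,\gamma)\le|\alpha|-\kappa-3\eta$.

For integers $L,p\ge1$ and a real $\theta$, let $B_p$ be the set of data $(x'',s)$ such that
$$x''\in V,\qquad 2pL^{\alpha_j}\le s_j\le(2p+1)L^{\alpha_j}\ \ (j\ge2),\qquad0\le|s|-L-\theta\log L\le1 .$$
For fixed $p$ and $\theta$ we have $\lambda(s)=(\alpha+o(1))\log L$ on $B_p$. So for large $L$,
$$\mathrm P(B_p)\asymp e^{-L}L^{|\alpha|-1-\theta},\qquad q_\gamma\le e^{-L}L^{|\alpha|-\kappa-\theta-2\eta}\ \text{ on }B_p. \tag{10}$$

*Step 4: $\kappa=0$.* Take $\theta=|\alpha|$. Call $k\in(e^{L-1},e^L]$ a *candidate* if its data lie in $B_1$. These events are independent, and their probabilities sum like $\sum_L1/L$. So there are infinitely many candidates.

By (10), the expected number of candidates $\gamma$-dominated by an earlier point is at most $C\sum_LL^{-1-2\eta}<\infty$. Hence $x_k\in V\cap X_k^*(\epsilon_k)$ infinitely often.

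*Step 5: $\kappa=1$.* Take $\theta=|\alpha|-1-\eta$ and an integer $r>1/\eta$. For $p\le r$ let $k_p$ be the first index with data in $B_p$. By (10), $\mathrm P\{k_p>e^L\}\le e^{-cL^\eta}$, which is summable in $L$.

Condition on $k_1,\dots,k_r$ and their data. The other points remain independent, and each is conditioned on an event of probability at least $1/2$. So the probability that $r$ distinct other indices, all at most $e^{L+1}$, respectively $\gamma$-dominate $k_1,\dots,k_r$ is at most $(2eL^{-\eta})^r$. This is summable too.

By (7), an index $k$ that dominates $k_p$, or equals it, has $s_k\ge s_{k_p}-C(\log L)\mathbf 1$. If this held for two values of $p$, the gap between their second coordinates would give $|s_k|\ge L+L^{\alpha_2}-C\log L$. Lemma 2 excludes this for $k\le e^{L+1}$ and large $L$. So if all $k_p$ were dominated, the dominating indices would be distinct and different from $k_1,\dots,k_r$.

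Consequently, for all large $L$, some $k_p\le e^L$ remains $\gamma$-undominated up to iteration $e^{L+1}$. The output therefore meets $V$ at all large iterations. ∎

For instance, let $\beta>0$, $X=[0,2/\beta]$, $F(x)=-x\mathbf 1$ and $\epsilon_i=0$. The only optimal point is $0$. The lower limit of the output is $[0,(m-1)/(m\beta)]$, and the upper limit is $[0,1/\beta]$.

## 7. Necessary and sufficient conditions of convergence

In this section we consider pure search with an error of class H whose components have a common $\Lambda$ and $h$. No asymptotic regularity of $h$ is assumed.

**Lemma 6** (Errors that are not light). *Let $\beta=\liminf_{t\to\infty}h(t)/\log t<\infty$. Consider the step problem with $F=0$ on a segment $A_0$ and $F=b\mathbf 1$ on a segment $A_1$. Use the constant tolerance $(b-d)\mathbf 1$, where $0<d\le b$. With probability one:*

*(a) if $\beta d<1$, the output meets $A_0$ infinitely often;*

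*(b) if $\beta d>1-1/m$, the output misses $A_0$ infinitely often;*

*(c) the conclusion of (b) also holds if $\limsup_t h(t)/\log t>0$ and $d$ exceeds a constant depending only on $h$ and $m$.*

*Proof.* A point of $A_0$ with error $y$ is dominated by a new point with a probability $q$ that satisfies
$$\mu(A_1)e^{-\psi(y-d\mathbf 1)}\le q\le e^{-\psi(y-d\mathbf 1)}.$$

(a) Choose $t_n\to\infty$ and $\beta'<1/d$ with $h(t_n)\le\beta'\log t_n$. Use only the integers $L$ that lie in some interval $[\Lambda(t_n)/4,\Lambda(t_n)/2]$. The sum of $1/L$ over them diverges, and $t_n=O(L)$.

Call $k\in(e^{L-1},e^L]$ a candidate if $x_k\in A_0$ and $0\le|s_k|-L-m\log L\le1$. This has probability of order $e^{-L}/L$. For large $n$, all error components of a candidate are at most $t_n$, so
$$q\le e^{-|s_k|+mdh(t_n)}\le Ce^{-L}L^{-m(1-\beta'd)}.$$
The argument of Step 4 above now applies.

(b) Put $\Delta(t)=\Lambda(t)-\Lambda(t-d)$. Then $\Delta(t)\ge(\beta d-o(1))\log t$. Convexity gives $\Lambda(t)\le\Lambda(0)+t\Delta(t)/d$ for $t\ge d$. Together these yield $\Delta(t)\ge(\beta d-o(1))\log\Lambda(t)$. Since $|\lambda|_\infty\ge|\lambda|/m$, the bound (9) holds on $A_0$ for small $\eta$. The argument of Step 2 applies.

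(c) By (3) there are $t_n\to\infty$ with $h(t_n)\ge c\log\Lambda(t_n)$. Put $N=\lceil e^{2m\Lambda(t_n)}\rceil$ and $L=\log N$. By Lemma 2 we need only consider errors with $\psi(y)\le L+C_0\log L$.

Suppose $\psi(y-d\mathbf 1)>L-2\log L$. Then some coordinate of $y-d\mathbf 1$ is at least $t_n$, so $\psi(y)-\psi(y-d\mathbf 1)\ge dh(t_n)$. This is impossible for $d>(C_0+2)/c$ and large $n$. Hence $q\ge\mu(A_1)L^2/N$. The expected number of such undominated points of $A_0$ at iteration $N$ is at most $Ne^{-\mu(A_1)L^2/2}$, which tends to zero. ∎

**Lemma 7** (Convergence forces an index). *If the error is light and the search has a limit family on every step problem, then the error has an index.*

*Proof.* For large $t$ and $u>0$, define $g_t(u)\in(0,u]$ by
$$\Lambda(t+g_t(u))-\Lambda(t)=\Lambda(t)-\Lambda(t-u). \tag{11}$$
Put $g(u)=\limsup_{t\to\infty}g_t(u)$. From (11), $uh(t-u)\le g_t(u)h(t+u)$. So if $g\equiv0$, the index is infinite. Assume from now on that $g\not\equiv0$.

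Let $0<d<g(u)$ and $\delta>0$. Take the step problem with the value $0$, attained at a point $x$, and the values $2\delta\mathbf 1-d\mathbf e_j+u\mathbf e_{j'}$ for all $j\ne j'$.

If $d\le g_t(u)$, then $x$ is not $(m\Lambda(t),2\delta\mathbf 1)$-visible. To see this it suffices to consider $y$ with $\psi(y)=m\Lambda(t)$. There are $j\ne j'$ with $y_j\le t\le y_{j'}$. Convexity and (11) give
$$\Lambda(y_j+d)-\Lambda(y_j)\le\Lambda(t)-\Lambda(t-u)\le\Lambda(y_{j'})-\Lambda(y_{j'}-u).$$
Thus $\psi(y+d\mathbf e_j-u\mathbf e_{j'})\le\psi(y)$, and (4) fails.

This happens for arbitrarily large $t$, and every large $\ell$ is within $1$ of some $\ell_i=\log i$. By Lemma 5, $x\notin\liminf_iX_i^*(\tfrac53\delta\mathbf 1)$. By (1), $x\notin\limsup_iX_i^*(\tfrac43\delta\mathbf 1)$. By Lemma 5 again, $x$ is not $(\ell,\delta\mathbf 1)$-visible for any large $\ell$.

Now test (4) at $y=t\mathbf 1$. The segment of $x$ itself does not violate it, so another segment does. By symmetry,
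$$\psi(t\mathbf 1+d\mathbf e_1-u\mathbf e_2-\delta\mathbf 1)\le m\Lambda(t)\qquad\text{for all large }t. \tag{12}$$

With $\delta=d/3$, (12) gives $(d/3)h(t+d/3)\le(u+md)h(t)$. Hence, for each real $v$, the ratio $h(t+v)/h(t)$ stays bounded away from $0$ and $\infty$ as $t\to\infty$.

For general $\delta$, (11) and (12) give
$$\Lambda(t+d)-\Lambda(t+g_t(u))\le m\delta h(t+d).$$
Therefore $g_t(u)\ge d-m\delta h(t+d)/h(t)$ for large $t$. Letting $t\to\infty$, then $\delta\downarrow0$, then $d\uparrow g(u)$, we obtain $g_t(u)\to g(u)$. Where $g(u)=0$ this is trivial, so it holds for all $u>0$.

The convex functions $H_t(v)=(\Lambda(t+v)-\Lambda(t))/h(t)$ have derivatives locally bounded away from $0$ and $\infty$. So every sequence $t\to\infty$ has a subsequence along which they converge locally uniformly to a strictly increasing convex function $H$. By (11),
$$H(v+g(u))+H(v-u)=2H(v),\qquad v\in\mathbb R,\ u>0 .$$

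The convolution $G$ of $H$ with a smooth compactly supported probability density satisfies the same equation, and $G'>0$. Since $0\le g(u)\le u$, Taylor expansion gives
$$\lim_{u\downarrow0}\frac{u-g(u)}{u^2}=\frac{G''(v)}{G'(v)} .$$
The left side is a number $a\ge0$ that does not depend on $v$, the density or the subsequence. Thus $G$, and hence $H$, lies in the span of $1$ and $\varphi_a$.

Derivatives of convex functions converge wherever the limit is differentiable. As $H_t'(0)=1$, we conclude that $h(t+v)/h(t)=H_t'(v)\to e^{av}$. ∎

**Theorem 4** (Classification). *Consider pure search with $m\ge2$ criteria and an error of class H with a common hazard rate $h$.*

*(a) The inclusion $\limsup_iX_i^*(\epsilon_i)\subseteq X^*(\epsilon)$ holds with probability one, for all problems and all $\epsilon_i\to\epsilon$, if and only if $h(t)/\log t\to\infty$.*

*(b) The search has a limit family on every problem if and only if one of the following holds:*

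* *$h(t)/\log t\to0$, in which case the constant family $X$ is a limit family;*
* *$h(t)/\log t\to\infty$ and, for some $a\in[0,\infty]$, $h(t+u)/h(t)\to e^{au}$ for all $u>0$, in which case $S_{a\mathbf 1}$ is a limit family.*

*(c) The sets $X^*(\epsilon)$ form a limit family on every problem if and only if $h(t+u)/h(t)\to\infty$ for all $u>0$.*

*Proof.* (a) Sufficiency is Theorem 1. For necessity apply Lemma 6(a) with a small $b=d$. It gives a cluster point in $A_0$, whereas $X^*(0)=A_1$.

(b) Sufficiency follows from Theorems 3 and 2. For light errors, necessity is Lemma 7.

Suppose the error is not light and $h(t)/\log t\not\to0$. By Lemma 6 there is an open interval of values $d$ for which the output both meets and misses $A_0$ infinitely often. For $\beta>0$ it is $((1-1/m)/\beta,\,1/\beta)$, and for $\beta=0$ it is a half-line. Take $d<b$ in this interval. Then $A_0$ meets $\limsup_iX_i^*(0)$ and is disjoint from $\liminf_iX_i^*((b-d)\mathbf 1)$. This contradicts (1).

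(c) The stated condition implies lightness, so sufficiency is Theorem 2. Conversely, by (a) and (b) the error is light and has an index. Theorem 2 and Example E3 exclude a finite index. ∎

## 8. Conclusions

Accurate estimates are not necessary for convergence of the MRS algorithm. One observation per point is enough on convex problems under light errors, and on all problems under errors of infinite index. For light errors of finite index, selection by dominance reproduces linear or exponential scalarization, although no utility function was supplied. In the setting of Theorem 4, the only other way to converge on every problem is to converge to the whole feasible set.

The results assume additive errors that are independent between points and have the same law at every point. They do not cover common random numbers, errors whose law depends on the decision, or sample sizes $M_i$ of order $\log N_i$. They are also asymptotic. For normal errors the cloud grows only like $\sqrt{\ell_i}$, so the limit may be approached slowly when the noise is small.
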